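# Entropy vs Discovery: Sharp Limits on Exploration by Spurious Rewards in Unclipped Tabular GRPO

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen et al. (2025) showed that unclipped GRPO with random rewards can raise policy entropy, and suggested using such rewards to sustain exploration. We determine how far this can go in their tabular model, measuring exploration by the discovery of tokens with base probability at most $e^{-\ell}$. For one-token responses, no reward helps the unclipped update beat sampling from the base policy. For longer responses, reward noise can help, but only by a limited amount. With a fixed group size and step sizes at most one, every base policy needs $\exp(\Omega(\ell^{2/3}))$ generated tokens to reach discovery probability $1/2$. We construct a base policy on which a single run attains $\exp(O(\ell^{2/3}))$. The lower bound allows any vocabulary and response length, and it also covers noisy versions of the true reward when every correct response needs a rare token. It rests on a noise budget: over $M$ generated tokens, the noise that can lift unseen tokens at a given prefix has total variance $O(\log M)$. The restriction to unclipped updates is necessary, since upper clipping alone achieves cost polynomial in $\ell$ on a suitable one-token policy.

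## 1 Introduction

Reinforcement learning with verifiable rewards (RLVR) can reinforce a correct response only after generating it. In Group Relative Policy Optimization (GRPO) (Shao et al., 2024), a group whose responses all fail has zero advantages and produces no update. Whether RLVR reaches solutions beyond those its base model can sample is therefore a central question (Yue et al., 2025; Wu et al., 2025).

Spurious rewards (Shao et al., 2025) might help, because they move the policy even when every response is wrong. Chen et al. (2025, Theorem 4.1) proved that, for one-token responses, a small unclipped step with random rewards raises the expected entropy of a sufficiently skewed policy. They interpret growing entropy as growing exploration, and their Remark 4.4 proposes combining spurious and true rewards on this basis.

A one-step entropy calculation does not say whether training will ever produce something new. We study that event directly, over an entire run of the same update. The answer depends on response length. At the first token, the advantages sum to zero, and an unseen token can never gain probability. At a later prefix, only part of the group may be present. Its advantages need not cancel, and their sum drives a random walk that can lift unseen tokens. However, this walk moves only while the group splits at earlier tokens, and the same noise makes those earlier choices nearly deterministic. We quantify this trade-off up to constants in the exponent.

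**Contributions.** All results concern the tabular updates of Chen et al. (2025), with a fixed group size.

1. For the unclipped update with i.i.d. reward noise and step sizes at most one, we bound the discovery probability for every base policy (§3). The bound does not involve the vocabulary size or the minimum token probability.
2. We give two matching constructions (§4). For a token at one prescribed prefix, $N$ rollouts of polynomial length can reach surprisal $\log N+\Theta(\sqrt{\log N})$ with small constant probability. When rare tokens may occur at many prefixes, the best-case cost of reaching surprisal $\ell$ is $\exp(\Theta(\ell^{2/3}))$ tokens.
3. We construct a one-token policy on which the upper-clipped update needs $\ell^{O(1)}$ rollouts, while the unclipped update needs $\Omega(e^{\ell})$ (§5).

To our knowledge, these are the first matching bounds on discovery under spurious rewards. Appendix A compares them with earlier work.

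## 2 Preliminaries and Technical Background

### 2.1 Tabular GRPO

Fix a prompt, a finite vocabulary $\mathcal V$ with $|\mathcal V|\ge2$, a response length $L$ and a group size $G\ge2$. A policy assigns a distribution $\pi(\cdot\mid h)$ with full support to each history $h$ of length less than $L$. The base policy is $\pi_0$. A run has $T$ steps, so it generates $N=GT$ rollouts and $M=NL$ tokens.

Step $n\in\{0,\dots,T-1\}$ draws independent responses $y^{(1)},\dots,y^{(G)}$ from $\pi_n$. Their rewards are centered and divided by their standard deviation (with divisor $G$) to give advantages $A_i$. If all rewards agree, we set $A_i=0$. For a step size $\eta_n\ge0$ and a prefix $u$, define
$$
s_n(u)=\frac{\eta_n}{G}\sum_{i=1}^G A_i\,\mathbf 1\{y^{(i)}\text{ begins with }u\}.
$$
The *unclipped update* of Chen et al. (2025, Eqs. 2–3) is then
$$
\pi_{n+1}(a\mid h)\ \propto\ \pi_n(a\mid h)\exp\left(\frac{s_n(ha)}{\pi_n(a\mid h)}\right). \tag{1}
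$$
Since $\sum_iA_i=0$ and $\sum_i|A_i|\le G$, we have
$$
s_n(\emptyset)=0,\qquad s_n(h)=\sum_a s_n(ha),\qquad |s_n(u)|\le\eta_n/2. \tag{2}
$$

### 2.2 Reward Noise

Let $\mathcal F_n$ be the information available just before step $n$ samples its group, and let $\mathbb E_n$ denote expectation given $\mathcal F_n$.

**Definition 2.1 (Noise run).** A *noise run* follows (1) with $\mathcal F_n$-measurable step sizes $\eta_n\in[0,1]$. Given $\mathcal F_n$, the $G$ rewards are i.i.d. and independent of the responses. Their law may depend on the past. We set $m=2$ if this law is always symmetric about some point, and $m=G$ otherwise. *Random rewards* are the special case $\mathrm{Bernoulli}(1/2)$.

### 2.3 Discovery of Rare Tokens

**Definition 2.2 (Rare target).** An *$\ell$-rare target* is a family of sets $R_h\subseteq\mathcal V$ with $\pi_0(R_h\mid h)\le e^{-\ell}$ for every history $h$. It is *local* if only one $R_h$ is nonempty. A run *discovers* the target if some rollout emits a token of $R_h$ immediately after $h$, for some $h$.

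Sampling from the frozen base policy discovers such a target with probability at most $Me^{-\ell}$, or $Ne^{-\ell}$ if it is local. The next lemma identifies what training can add. Proofs are deferred to Appendix B.

**Lemma 2.3.** *Consider (1) with arbitrary rewards and step sizes, and define the lift $Y_n(h)=-\sum_{i<n}s_i(h)$. If no token of $R\subseteq\mathcal V$ has been emitted after $h$ before step $n$, then*
$$
\pi_n(R\mid h)\le e^{Y_n(h)}\,\pi_0(R\mid h).
$$
*In particular, if $L=1$, an $\ell$-rare target is discovered with probability at most $1-(1-e^{-\ell})^N$.*

Thus, in the setting where entropy growth was proved, that growth brings no gain in discovery. This leaves three questions. (i) *How much can reward noise help when responses are longer?* (ii) *Can a single run attain that limit?* (iii) *Does clipping obey the same limit?*

## 3 Reward Noise and Discovery

In a noise run, $Y_n(h)$ is a martingale with bounded increments. One might expect its variance to grow linearly in $T$. It grows at most logarithmically.

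**Theorem 3.1 (Noise budget).** *Let $\Lambda=\max\{\log M,160m\}$. For every noise run, base policy and history $h$,*
$$
\mathbb E\sum_{n<T}s_n(h)^2\ \le\ 40m\Lambda .
$$

The proof tracks the total odds of leaving the path to $h$. Every unit of variance at $h$ forces a proportional expected increase in a logarithmic potential built from these odds. Once the potential reaches order $\log M$, some token on the path is too rare to be sampled. Only noise at a shorter prefix can revive that token, and this noise is controlled by induction.

**Theorem 3.2 (Discovery ceiling).** *There is $c>0$, depending only on $m$, such that every noise run and every $\ell$-rare target satisfy*
$$
\mathbb P(\text{discovery})\le 8M\exp\left(-\frac{c\,\ell}{\sqrt{\log M}}\right). \tag{3}
$$
*If the target is local and $\ell\ge\log N$, then*
$$
\mathbb P(\text{discovery})\le 5\exp\left(-\frac{c\,(\ell-\log N)}{\sqrt{\log M}}\right). \tag{4}
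$$

For symmetric noise, $c$ is an absolute constant. The bounds also apply to the proposed combination of true and spurious rewards.

**Corollary 3.3 (Mixed rewards).** *Suppose that every correct response uses a token of an $\ell$-rare target. Run (1) with $\mathcal F_n$-measurable $\eta_n\in[0,1]$ and rewards $f_n(\gamma_i,\omega_i)$. Here $\gamma_i\in\{0,1\}$ is the correctness of response $i$, the $\omega_i$ are fresh i.i.d. noise, and $f_n$ may depend on the past. Then the probability of generating a correct response obeys (3). It obeys (4) if the target is local and $\ell\ge\log N$. The value of $m$ is determined by the laws of $f_n(0,\omega_1)$.*

This covers label flipping, additive noise, and replacing the true reward by a random one on any adaptive schedule.

## 4 Response Length and Discovery

### 4.1 A Two-Token Example

Let $\mathcal V=\{0,1\}$ and $L=2$. The first token is uniform under $\pi_0$. The target is token $1$ after history $1$, with base probability $e^{-\ell}$.

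**Theorem 4.1.** *Fix $G$, let $N=GT$ be sufficiently large, and let $\ell=\log N+t$ with $0\le t\le\sqrt N$. With random rewards and a suitable constant step size $\eta\le1$, the unclipped run on this example satisfies*
$$
\mathbb P(\text{discovery})\ge\frac1{200}\exp\left(-\frac{62\,t}{\sqrt{\log N}}\right).
$$

**Remark 4.2.** Appending tokens does not affect the dynamics of the first two. Hence (4) is sharp, up to its constants, for $2\le L\le N^{O(1)}$ and this range of $t$. The logarithmic order in Theorem 3.1 is also optimal. A budget of $o(\log M)$ would, by the proof of (4), contradict Theorem 4.1 at $t=\sqrt{\log N}$.

### 4.2 A Policy That Restarts Itself

At step size $\eta=e^{-\lambda}$, one two-token attempt takes roughly $e^{2\lambda}$ steps and succeeds with probability $\exp(-O(\ell/\sqrt\lambda))$. With independent attempts, these two costs balance at $\lambda\asymp\ell^{2/3}$.

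Long responses can supply such attempts within one run. We place moderately rare tokens, called gates, before the two-token example. When a gate token is sampled with positive advantage, the unclipped update makes it almost certain. This redirects the policy to a fresh copy of the example.

**Theorem 4.3.** *Fix $G$. For every sufficiently large $\ell$, there are a length $L$, a base policy on $\{0,1\}^L$, an $\ell$-rare target and a constant step size $\eta\le1$ with the following properties. A base response contains a target token with probability at most $e^{-\ell}$. One unclipped run with random rewards discovers the target within $\exp(120\,\ell^{2/3})$ generated tokens, with probability tending to one as $\ell\to\infty$.*

Let $M^\star(\ell)$ be the smallest token budget at which some noise run discovers some $\ell$-rare target with probability at least $1/2$. The minimum includes the choice of vocabulary, length and base policy, so this is a best-case cost.

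**Corollary 4.4.** *For fixed $G$, we have $M^\star(\ell)=\exp(\Theta(\ell^{2/3}))$ as $\ell\to\infty$.*

Indeed, (3) forces $\sqrt{\log M}\,\log(16M)\ge c\ell$, and Theorem 4.3 gives the upper bound.

## 5 Clipping and Discovery

For $L=1$, Chen et al. (2025, Theorem 4.3 and Appendix C.3) also analyze an update with upper clipping only. Writing $r(a)=\pi(a)/\pi_n(a)$, it is
$$
\pi_{n+1}=\arg\max_{\pi}\left\{\frac1G\sum_{i:A_i<0}A_i\,r(y^{(i)})+\frac1G\sum_{i:A_i>0}A_i\min\{r(y^{(i)}),1+\varepsilon\}-\frac1\eta D_{\rm KL}(\pi\|\pi_n)\right\}. \tag{5}
$$
They associate this update with decreasing entropy. It can nevertheless discover far rarer tokens than any unclipped noise run.

**Theorem 5.1.** *Fix $G\ge2$, $\eta>0$ and $\varepsilon\in(0,1)$. For every sufficiently large $\ell$, there is a one-token base policy, with vocabulary size $\ell^{O(1)}$, and an $\ell$-rare target with the following property. Update (5) with random rewards discovers the target within $\ell^{O(1)}$ rollouts, with probability tending to one as $\ell\to\infty$.*

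**Remark 5.2.** By Lemma 2.3, the unclipped update needs $\Omega(e^\ell)$ rollouts on the same policy, whatever the rewards. Under (5), a negative advantage nearly removes a light token, while a positive advantage multiplies its weight by at most about $1+\varepsilon$. Training therefore moves through the tail much like sampling without replacement. We make no claim about entropy along this run.

## 6 Conclusion

We return to the three questions of §2. First, unclipped reward noise has a variance budget of $O(\log M)$ at each prefix, which limits its reach to surprisal $O(\log^{3/2}M)$. Second, a single run attains this order on a suitable base policy, compared with order $\log M$ for frozen sampling. Third, upper clipping can exceed the limit by a wide margin.

These results are asymptotic, and their constants are too large for numerical predictions at practical budgets. They do not cover shared parameters, step sizes above one in the ceiling, or two-sided clipping. We leave the discovery cost under two-sided clipping open.

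## A Related Works

**Spurious rewards and entropy.** Both updates, and the motivating proposal, come from Chen et al. (2025). Their entropy results, like those of Cui et al. (2025) and Park et al. (2025), describe a single step. Wei et al. (2025) add noise to true rewards, partly to encourage exploration. Mao et al. (2026) use random rewards to probe model capability, and list their effect on pass@$k$ across sampling budgets as future work.

**Limits set by the base model.** Foster et al. (2025) and Mousavi-Hosseini and Erdogdu (2026) prove worst-case barriers governed by the coverage of the base model. These apply to broad classes of algorithms, but say nothing about a task with four responses, where enumeration is immediate. Theorem 3.2 concerns one update and holds for every base policy, including such tasks.

**Unsampled actions.** Plyusov et al. (2026) study how finite groups move probability away from unsampled correct responses. The observation that negative effective rewards promote unsampled actions appears in Chung et al. (2021) and, for language models, Zhu et al. (2025). Mei et al. (2021) analyze premature commitment in stochastic natural policy gradient. Lemma 2.3 is an elementary form of these effects. Our contribution is to determine their cumulative size under group-centered noise.

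**Techniques.** The test function in Lemma B.2 is guided by a diffusion picture of two-action natural policy gradient, as in Fabbricatore and Palyulin (2022). We also use the Gibbs variational inequality, the stopping-time iteration behind the John–Nirenberg inequality, and the exponential-clock representation of size-biased sampling. All three are standard.

## B Theoretical Analysis

**Setup.** In a noise run, put $\sigma^2=\eta_n^2\,\mathbb E_n[A_1^2]/G$. For any function $f$ of a response, the variable $\frac{\eta_n}{G}\sum_iA_if(y^{(i)})$ has conditional mean zero, and
$$
\mathbb E_n\left[\Big(\frac{\eta_n}{G}\sum_iA_if(y^{(i)})\Big)^2\right]=\sigma^2\operatorname{Var}_{\pi_n}(f). \tag{6}
$$
To see this, center $f$ using $\sum_iA_i=0$. The cross terms then vanish by independence. For random rewards, $\sigma^2=(1-2^{1-G})\eta_n^2/G$, every nonzero advantage has magnitude at least $G^{-1/2}$, and one advantage vanishes only if all do.

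### B.1 Missing Proofs in §2

**Proof of Lemma 2.3.** By Jensen's inequality and (2), the normalizer in (1) is at least $e^{s_n(h)}$. A token $a$ not emitted after $h$ has $s_n(ha)=0$, so its probability is multiplied by at most $e^{-s_n(h)}$. Iterating gives the first claim. If $L=1$, then $Y_n(\emptyset)=0$, so the target has probability at most $e^{-\ell}$ until it is discovered. ∎

### B.2 Missing Proofs in §3

Fix $h=(a_1,\dots,a_k)$, and let $h_j$ be its prefix of length $j$. For the current policy, define
$$
q_j=\pi(a_j\mid h_{j-1}),\qquad o_j=\frac{1-q_j}{q_j},\qquad S=1+\sum_{j=1}^k o_j,\qquad \Psi=\log S\ge0 .
$$
Primes denote values after one step.

**Lemma B.1.** *In a noise run, $\Psi'-\Psi\ge\bar\zeta+\Gamma$, where $\bar\zeta$ is linear in the advantage vector for fixed responses, $0\le\Gamma\le1$, and $\mathbb E_n\Gamma\ge\frac14\mathbb E_n s_n(h)^2$.*

*Proof.* Write $s_j=s_n(h_j)$ and
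$$
b_j=s_j-q_js_{j-1},\qquad \zeta_j=-\frac{b_j}{q_j(1-q_j)}.
$$
By (2), $|b_j|\le1$. Jensen's inequality over the tokens other than $a_j$ gives
$$
o_j'\ge o_j\exp\left(\frac{s_{j-1}-s_j}{1-q_j}-\frac{s_j}{q_j}\right)=o_je^{\zeta_j}.
$$
Put $w_0=1/S$, $w_j=o_j/S$ and $\zeta_0=0$. For any probability vector $\nu$, the Gibbs inequality and $D_{\rm KL}\le\chi^2$ give
$$
\Psi'-\Psi\ge\log\sum_{j=0}^kw_je^{\zeta_j}\ge\sum_{j=0}^k\nu_j\zeta_j-\sum_{j=0}^k\frac{(\nu_j-w_j)^2}{w_j}.
$$
From now on, sums run over $1\le j\le k$. Choose $\nu_j=w_j(1-w_0b_j)$ for $j\ge1$, and $\nu_0=w_0(1+\sum_jw_jb_j)$. This is a probability vector. By Cauchy–Schwarz, its $\chi^2$ term is
$$
w_0^2\sum_jw_jb_j^2+w_0\Big(\sum_jw_jb_j\Big)^2\le w_0\sum_jw_jb_j^2\le\frac14\sum_j\frac{w_0w_jb_j^2}{q_j(1-q_j)}.
$$
The claimed inequality therefore holds with
$$
\bar\zeta=\sum_jw_j\zeta_j,\qquad \Gamma=\frac34\sum_j\frac{w_0w_jb_j^2}{q_j(1-q_j)}=\frac{3}{4S^2}\sum_j\frac{b_j^2}{q_j^2}.
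$$

To bound $\Gamma$, note that $b_j/q_j=o_js_j-(s_{j-1}-s_j)$. The differences $s_{j-1}-s_j$ involve disjoint sets of rollouts, so their absolute values sum to at most $1$. Hence $\sum_j|b_j|/q_j\le S$ and $\Gamma\le3/4$.

Finally, let $d_j=q_1\cdots q_j$ and $d_0=1$. By (6),
$$
\mathbb E_nb_j^2=\sigma^2d_{j-1}q_j(1-q_j),\qquad \mathbb E_ns_k^2=\sigma^2d_k(1-d_k).
$$
Since $d_{j-1}=d_k\prod_{i\ge j}(1+o_i)$,
$$
\sum_jd_{j-1}o_j\ge d_k\sum_jo_j\Big(1+\sum_{i\ge j}o_i\Big)\ge d_k\,\frac{S^2-1}{2}.
$$
Moreover, $1-S^{-2}\ge\frac34\min\{1,S-1\}\ge\frac34(1-d_k)$. Thus
$$
\mathbb E_n\Gamma=\frac{3\sigma^2}{4S^2}\sum_jd_{j-1}o_j\ge\frac9{32}\sigma^2d_k(1-d_k)\ge\frac14\mathbb E_ns_k^2 .\qquad∎
$$

**Proof of Theorem 3.1.** Let $B=40m\Lambda$. Let $B_k$ be the supremum of $\mathbb E\sum_ns_n(h)^2$ over all histories of length $k$, all initial policies, and all noise runs of at most $T$ steps in the class defining $m$. It is finite by (2). It also bounds the conditional expectation of the remaining sum after any stopping time. We have $B_0=0$. Assume $B_j\le B$ for all $j<k$, and fix $h$ of length $k$.

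*Before the potential becomes large.* Let $\tau$ be the first $n$ with $\Psi_n>4\Lambda$, capped at $T$, and put $K=m(4\Lambda+1)$. We claim that, for $n<\tau$,
$$
\mathbb E_n\min\{\Psi_{n+1},K\}\ge\Psi_n+\mathbb E_n\Gamma. \tag{7}
$$
Fix the responses and the advantage vector $A$. Consider its $m$ versions: $\pm A$ in the symmetric case, and the $G$ cyclic shifts otherwise. These transformations preserve the law of $A$, and the versions average to zero.

If no version gives $\Psi_{n+1}>K$, Lemma B.1 shows that the average of $\min\{\Psi_{n+1},K\}$ is at least $\Psi_n$ plus the average of $\Gamma$. If some version gives $\Psi_{n+1}>K$, nonnegativity makes the first average at least $K/m\ge\Psi_n+1$, and the same conclusion holds. This proves (7). Summing it yields
$$
\mathbb E\sum_{n<\tau}s_n(h)^2\le4K.
$$

*After the potential becomes large.* Suppose $\tau<T$. We have $\sum_j1/q_j\ge S>e^{4\Lambda}$ and $k\le e^\Lambda$, so some $j$ has $q_j\le e^{-3\Lambda}$ at time $\tau$. Let $\tau'\ge\tau$ be the first step with a rollout beginning with $h_j$. Then $s_n(h)=0$ for $\tau\le n<\tau'$.

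By Kolmogorov's maximal inequality and the induction hypothesis, $Y(h_{j-1})$ rises by $\Lambda$ after time $\tau$ with conditional probability at most $B/\Lambda^2\le1/4$. Without such a rise, Lemma 2.3 keeps $q_j\le e^{-2\Lambda}$ through step $\tau'$. The expected number of rollouts that begin with $h_j$ while this inequality holds is at most $Ne^{-2\Lambda}\le1/4$. Hence $\mathbb P(\tau'<T\mid\mathcal F_\tau)\le1/2$.

Step $\tau'$ contributes at most $1/4$, and later steps contribute at most $B_k$ in conditional expectation. Taking the supremum gives
$$
B_k\le4K+\tfrac12\left(\tfrac14+B_k\right).
$$
Therefore $B_k\le32m\Lambda+8m+\frac14\le B$. ∎

**Proof of Theorem 3.2.** Put $D=2\sqrt B+\frac12$, so that $1\le D=O_m(\sqrt{\log M})$. After any stopping time, $Y(h)$ rises by $2\sqrt B$ with conditional probability at most $1/4$, by Theorem 3.1 and Kolmogorov's inequality. When it first does so, the rise is at most $D$. Iterating gives, for every stopping time $\tau\le T$ and every real $y$,
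$$
\mathbb P\Big(\max_{\tau\le n\le T}Y_n(h)-Y_\tau(h)\ge y\ \Big|\ \mathcal F_\tau\Big)\le4e^{-y/D}. \tag{8}
$$

Suppose the target is local at $h$. By Lemma 2.3, discovery requires either that $Y(h)$ reach $y$, or that a target token be drawn while $\pi_n(R_h\mid h)\le e^{y-\ell}$. Its probability is thus at most $4e^{-y/D}+Ne^{y-\ell}$. Taking $y=(\ell-\log N)/2$ proves (4).

For a general target, $Y(h)$ is zero until $h$ is first visited, and is at most $1/2$ just after that step. Apply (8) at that time. At most $M$ histories are visited, so $\sum_h\mathbb P(h\text{ is visited})\le M$. It follows that
$$
\mathbb P(\text{discovery})\le4Me^{-(y-1/2)/D}+Me^{y-\ell}.
$$
Taking $y=\ell/2$ proves (3). ∎

**Proof of Corollary 3.3.** Couple the run with the noise run whose rewards are $f_n(0,\omega_i)$. They generate the same responses up to and including the first group containing a correct one. That group discovers the target, so Theorem 3.2 applies. ∎

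### B.3 Missing Proofs in §4

In the two-token example, write $q_n=\pi_n(1\mid\emptyset)$ and $\rho_n=\pi_n(1\mid1)$. Let $\operatorname{logit}p=\log\frac p{1-p}$.

**Lemma B.2.** *Use random rewards and a constant step size $\eta>0$ below a sufficiently small absolute constant. Put*
$$
\lambda=\log(1/\eta),\qquad \kappa=\sqrt{192/\lambda},\qquad \Delta=2\log\eta-\operatorname{logit}\rho_0 .
$$
*If $q_0\in[\frac14,\frac34]$, $\Delta\ge6$ and $T\ge2G\lambda(\kappa\Delta+3)\eta^{-2}$, then the response $(1,1)$ is generated with probability at least $e^{-\kappa\Delta}/72$.*

*Proof.* Let $\nu$ be the first step that generates $(1,1)$, and let $P=\mathbb P(\nu<T)$. Write $x_n=\operatorname{logit}q_n$, $v_n=q_n(1-q_n)$ and $s_n=s_n(1)$. By (1) and (6),
$$
x_{n+1}=x_n+s_n/v_n,\qquad \mathbb E_ns_n=0,\qquad \mathbb E_ns_n^2=\sigma^2v_n,
$$
where $\eta^2/(2G)\le\sigma^2\le\eta^2$. Define
$$
z_0=\operatorname{logit}\rho_0,\qquad z_{n+1}=z_n-\theta_ns_n,\qquad\theta_n=1+e^{z_n}.
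$$
By (1), $z_n=\operatorname{logit}\rho_n$ for all $n\le\nu$.

Put $H=\lambda/4$ and $z_*=2\log\eta$. Regarding $v=q(1-q)$ as a function of $x=\operatorname{logit}q$, define
$$
\phi(x)=1+\frac{\log v+4v}{H}.
$$
Direct calculation gives $\phi\le1$, $|\phi'|\le2/H$ and $\phi''=2v(1-12v)/H$, and $\phi'''$ is bounded. Let $\tau$ be the minimum of $T$, $\nu+1$, and the first $n$ with $z_n\ge z_*$ or $\phi(x_n)\le0$.

*A submartingale.* For $n<\tau$, we have $v_n\ge\eta^{1/4}/e$ and $1\le\theta_n\le2$. Drop the index and set $F(s)=e^{-\kappa\theta s}\phi(x+s/v)$. On $|s|\le\eta/2$, we have $|F'''|=O(v^{-3})$. The second-order Taylor remainder therefore has expectation $O(v^{-3}\eta\sigma^2v)=O(\sigma^2\sqrt\eta)$, and
$$
\mathbb E_nF(s_n)-\phi=\sigma^2\left[\frac{\kappa^2\theta^2v\phi}{2}-\kappa\theta\phi'+\frac{1-12v}{H}+O(\sqrt\eta)\right].
$$
Recall that $\kappa^2=48/H$. If $\phi\ge1/2$, the first term is at least $12v/H$. If $0<\phi<1/2$, it is nonnegative and $v\le e^{-H/2}$. Also, $|\kappa\theta\phi'|\le4\kappa/H$. In both cases the bracket is at least $1/(2H)$ for small $\eta$.

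Set $\alpha=\sigma^2/(2H)\ge\eta^2/(G\lambda)$. Since $\phi\le1$, the process
$$
U_n=(1+\alpha)^{-n}e^{\kappa(z_n-z_*)}\phi(x_n)
$$
is a submartingale up to $\tau$. For small $\eta$, $U_0\ge\frac12e^{-\kappa\Delta}$. Since $z_\tau\le z_*+\eta$, we have $U_\tau\le2(1+\alpha)^{-\tau}$. Also, $U_\tau\le0$ if $\phi(x_\tau)\le0$. Optional stopping gives
$$
\tfrac14e^{-\kappa\Delta}\le P+\mathbb P(z_\tau\ge z_*)+(1+\alpha)^{-T}. \tag{9}
$$

*From lift to discovery.* For $n<\tau$, the inequality $e^u\le1+u+u^2$ on $[-1,1]$ gives
$$
\mathbb E_ne^{z_{n+1}}-e^{z_n}\le4\sigma^2q_ne^{z_n}\le8\sigma^2q_n\rho_n\le8\sigma^2\,\mathbb P(\nu=n\mid\mathcal F_n).
$$
Hence $\mathbb Ee^{z_\tau}\le e^{z_0}+8\eta^2P$, and Markov's inequality gives $\mathbb P(z_\tau\ge z_*)\le e^{-\Delta}+8P$.

For $\kappa\le1/2$, the hypotheses make both $e^{-\Delta}$ and $(1+\alpha)^{-T}\le e^{-\alpha T/2}$ at most $e^{-\kappa\Delta}/16$. Substituting into (9) yields $9P\ge e^{-\kappa\Delta}/8$. ∎

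**Proof of Theorem 4.1.** Take $\eta^2=4G^2(1+t)(\log N)/N$. For large $N$, uniformly in $0\le t\le\sqrt N$,
$$
\tfrac15\log N\le\lambda\le\tfrac12\log N,\qquad 6\le\Delta\le2t+\log(4G^2\log N).
$$
Thus $\kappa\Delta\le1+62t/\sqrt{\log N}$ and $\kappa\Delta+3\le4(1+t)$. Lemma B.2 then requires at most $N/G=T$ steps. Its conclusion gives the theorem because $72e<200$. ∎

**Proof of Theorem 4.3.** Set
$$
\lambda=15\ell^{2/3},\quad \eta=e^{-\lambda},\quad g=\eta^5,\quad J=\lceil\eta^{-1/2}\rceil,\quad L=J(J+1)+2,\quad T=\lceil\eta^{-6}\rceil .
$$
Then $\kappa\ell\le\lambda/4$. For large $\ell$, we also have $L\le2/\eta$ and $M=GTL\le\eta^{-8}=\exp(120\ell^{2/3})$. Implicit constants below may depend on $G$. For the analysis, we continue the run beyond step $T$.

*Construction.* A *block* rooted at a history $u$ has three parts.

- The histories $u0^j$, for $0\le j<J$, are *gates*. At each, token $1$ has probability $g$ and leads to the root of a new block.
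- The history $u0^J$ is the *fork*. Its next token is uniform.
- At $u0^J1$, token $1$ is a target token and has probability $e^{-\ell}$.

Start with a block at $\emptyset$, truncate at length $L$, and make all unspecified distributions uniform. Each response passes at most one fork, so it contains a target token with probability at most $e^{-\ell}$.

*Dynamics of the gates.* The *main path* follows the likelier token at each gate until it reaches a fork. Call a gate *live* if token $1$ has probability in $[g/2,2g]$, and *settled* if its less likely token has probability at most $\eta^{10}$. A step is a *deviation* if some rollout draws the less likely token at a gate. A deviation is *clean* if this happens exactly once in the group, and at a live gate.

In a step without deviation, all $G$ rollouts agree at every visited gate. No gate changes, because the advantages sum to zero.

In a clean deviation, let $A$ be the advantage of the deviating rollout. If $A=0$, nothing changes. Otherwise, the logit of token $1$ at the deviation gate moves in the direction of $A$ by at least
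$$
\eta G^{-3/2}/(2g)\ge\eta^{-3}.
$$
At every other gate only the likelier token is drawn, so its logit moves by at most $\eta$. Since $J\eta\to0$, every gate remains live or settled through the first $J$ deviations, provided they are clean. During this period the main fork has depth at most $J(J+1)$. Before the $J$-th deviation, the last block on the main path still has a live gate.

*The first $J$ deviations.* While all gates are live or settled, a step is an unclean deviation with probability at most
$$
(2gGL)^2+GL\eta^{10}=O(\eta^8).
$$
Over $T$ steps this sums to $O(\eta^2)$. While the main path has a live gate, each step is a deviation with probability at least $g/2$. The expected time until the $J$-th deviation or the first unclean one is therefore at most $2J/g=o(T)$. With probability $1-o(1)$, the first $J$ deviations are clean and occur before step $T$.

*Each deviation offers a new attempt.* Let $E_k$ be the event that the first $k$ deviations are clean and that no target token has appeared up to and including the group of the $k$-th. This event is determined before that group's rewards are drawn. Given $E_k$, with $k<J$, the deviating rollout has $A>0$ with probability at least $1/4$.

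In that case, the main path enters a new block. This block had no earlier nonzero update, since such an update would have settled its entrance gate. The current step shifts its fork logit and target logit by at most $\eta$. It therefore satisfies Lemma B.2 with $6\le\Delta\le\ell$ and horizon $T_0=\lceil\eta^{-3}\rceil$.

With probability at least $1-2gGLT_0\ge1/2$, the next $T_0$ steps contain no deviation. Gate probabilities stay fixed until a deviation occurs, so conditioning on this event does not affect the rewards or the draws at and below the fork. All $G$ rollouts then reach the fork, and it evolves exactly as the root of the two-token example. Lemma B.2 gives discovery with probability at least $e^{-\kappa\ell}/72\ge\eta^{1/4}/72$.

Consequently, $\mathbb P(E_{k+1}\mid E_k)\le1-\eta^{1/4}/576$, and
$$
\mathbb P(E_J)\le\exp\left(-(J-1)\eta^{1/4}/576\right)\to0 .
$$
If the first $J$ deviations are clean and occur before step $T$, failure to discover implies $E_J$. This proves the theorem. ∎

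### B.4 Missing Proofs in §5

**Proof of Theorem 5.1.** By rounding up, assume that $\ell$ is an integer. Choose $\beta>1$ with $(1+\varepsilon)^\beta<2$, and put $J=\lceil\ell^{4/(\beta-1)}\rceil$. Constants below may depend on $G,\eta,\varepsilon,\beta$.

The vocabulary has layers $i=0,\dots,2\ell$, each containing $J$ tokens of weight $w_0(a)=e^{-i}$. Its size is $V=J(2\ell+1)$. Let $\pi_0\propto w_0$, and let the target be one token of layer $\ell$. This target is $\ell$-rare.

*One step.* Let $S_+(a)$ and $S_-(a)$ be the sums of the positive and negative advantages received by token $a$. The objective in (5) is strictly concave, and its maximizer has full support. Its optimality conditions, also derived in Chen et al. (2025, Appendix C.3), are
$$
r(a)=z\exp\left(\frac{\eta\,[S_-(a)+\xi_aS_+(a)]}{G\,\pi_n(a)}\right).
$$
Here $z>0$ is common to all tokens, $\xi_a\in[0,1]$, and $\xi_a=0$ if $r(a)>1+\varepsilon$. Define $w_{n+1}(a)=w_n(a)r(a)/z$ and $W_n=\sum_aw_n(a)$. Then $\pi_n=w_n/W_n$, and a token keeps its weight in any step where it is not drawn.

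Suppose $\max_a\pi_n(a)\le b<1/(2G)$. Every token has $r(a)\le\max\{z,1+\varepsilon\}$, and undrawn tokens have $r(a)=z$. Normalization gives $z\ge1-2Gb$. Hence every weight grows by a factor of at most $(1+\varepsilon)/(1-2Gb)$.

A token drawn exactly once receives a positive or a negative advantage, each with the same probability, which is at least $1/4$. In the negative case, its weight is multiplied by at most $\exp(-\eta G^{-3/2}/b)$. With zero advantage, its weight is unchanged. Given that a token is drawn, it is drawn more than once with probability at most $G^2b$.

Since $(1+\varepsilon)^\beta<2$, we can therefore fix small constants $b,c>0$ such that $(w_{n+1}(a)/w_n(a))^\beta\le2$ and
$$
\mathbb E_n\,w_{n+1}(a)^p\le w_n(a)^p\,(1-c\,\pi_n(a)),\qquad p\in\{1,\beta\}, \tag{10}
$$
whenever $\max_a\pi_n(a)\le b$.

Let $U_n$ be the total weight of the tokens not yet drawn. Put $\delta=22(\log V)/J$ and $T=\lceil3V\ell/c\rceil$. Let $\tau$ be the first $n$ at which one of the following holds:

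- (a) the target has been drawn;
- (b) some undrawn token has weight above $\delta U_n$;
- (c) $\max_a\pi_n(a)>b$.

We show that, with probability $1-o(1)$, $\tau\le T$ and (a) holds at $\tau$.

*Excluding (b).* Undrawn tokens retain their initial weights, so first appearances follow a size-biased order for $w_0$. We may realize it as the increasing order of the clocks $X_a/w_0(a)$, where the $X_a$ are independent standard exponentials. With probability $1-o(1)$, every $X_a\le2\log V$, and every layer has at least $J/4$ tokens with $X_a>1$.

On this event, suppose the target is undrawn, and let $i\le\ell$ be the layer of a heaviest undrawn token. Put $k=\lceil\log(2\log V)\rceil\le\ell$. At least $J/4$ tokens of layer $i+k$ have later clocks, so they are also undrawn. Thus $U_n\ge Je^{-i-k}/4\ge e^{-i}/\delta$. Hence (b) cannot occur while the target is undrawn.

*Excluding (c).* Write $\chi_n(a)=w_n(a)/U_n$ and $\mu_n=U_n/W_n\le1$, so that $\pi_n(a)=\mu_n\chi_n(a)$. Let $K\le G$ be the number of tokens first drawn at step $n$. Then $\mathbb E_nK\le G\mu_n$. For $n<\tau$ and large $\ell$,
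$$
(U_n/U_{n+1})^\beta\le(1-\delta K)^{-\beta}\le1+2\beta\delta K.
$$
Together with (10), this gives
$$
\mathbb E_n\chi_{n+1}(a)^\beta-\chi_n(a)^\beta\le\mu_n\chi_n(a)^\beta\big(4\beta G\delta-c\chi_n(a)\big)\le C\delta^{\beta+1}.
$$
Since $\sum_a\chi_0(a)^\beta\le\delta^{\beta-1}$,
$$
\mathbb E\sum_a\chi_{\tau\wedge T}(a)^\beta\le\delta^{\beta-1}+CTV\delta^{\beta+1}=O\big(\ell^3J^{1-\beta}\log^{\beta+1}V\big)=o(1).
$$
Condition (c) makes this sum exceed $b^\beta$. By Markov's inequality, it holds at $\tau\wedge T$ with probability $o(1)$.

*Bounding the time.* For $n<\tau$, summing (10) with $p=1$ gives
$$
\mathbb E_nW_{n+1}\le W_n\Big(1-c\sum_a\pi_n(a)^2\Big)\le W_n(1-c/V).
$$
On $\{\tau>T\}$ the target retains its weight, so $W_T\ge e^{-\ell}$. Since $W_0\le2J$,
$$
\mathbb P(\tau>T)\le2Je^{\ell-cT/V}=o(1).
$$
The target is therefore drawn within $GT=O(\ell^{2+4/(\beta-1)})$ rollouts with probability $1-o(1)$. ∎
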